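# A First-Order Proof of the Generalization Guarantee for Graph Convolutional Networks Trained with Topology Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Liu, Chen and Xiong state that a three-layer graph convolutional network (GCN), trained by noisy stochastic gradient descent (SGD) with topology sampling, competes with a large class of smooth target functions. Their proof rests on a second-order landscape analysis and a theorem on escaping saddle points. This paper replaces both by the regret inequality of convex SGD.

The printed theorem is false, as two counterexamples show, so we prove a corrected version. The function complexity is squared, and targets with a constant term require a trainable first-layer bias. With these corrections, we recover the stated sample complexity, with a smaller power of the node degree, once the sampling weights are divided by a common factor of order $\sqrt{\log(1/\epsilon)}$. Without that normalization, each complexity measure costs an extra factor $\mathrm{poly}(1/\epsilon)$.

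## 1 Introduction

Topology sampling makes GCN training cheaper by aggregating over a random subset of nodes at each step. Theorem 3.1 of Li et al. [1] describes its effect through an effective adjacency matrix $A^*$: the trained network should predict almost as well as the best smooth three-layer target built on $A^*$.

The proof in [1] adapts the analysis of Allen-Zhu, Li and Liang [2]. It has fourteen main lemmas and imports further estimates from [2]. Much of this work comes from the random signs in the algorithm. They cancel the linear part of the network and leave a term that is bilinear in the two weight matrices, so training starts near a saddle point. This raises the following question.

*Does the guarantee need a non-convex analysis at all?*

**Our contributions:** We show that it does not.

*First*, we give a first-order proof. The noise of SGD turns the second-layer increment into a nearly Gaussian matrix. The bilinear term is then linear in the first layer, and the last inner loop solves a convex problem.

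*Second*, we construct the approximating weights from one Hermite identity and Chebyshev's inequality. This replaces the Wasserstein central limit arguments of [1, 2].

*Third*, we identify two errors in the printed statement and repair them. Section 3.4 lists the differences between that statement and ours, including one that we cannot show to be necessary.

### 1.1 Related Works

**Generalization of GCNs with sampling.** The model, algorithm and concept class are those of [1]. Sun, Li and Wang [3] treat a different architecture, with jumping connections. We know of no other proof of the guarantee in [1].

**Randomized feed-forward networks.** Sign randomization and the use of Hermite polynomials to fit smooth functions by step features are taken from [2]. The corresponding theorem there has a squared complexity and assumes a constant input coordinate; our corrections restore these two features. Bai and Lee [4] analyze sign randomization for smooth two-layer networks, again through second-order stationarity.

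**Techniques.** Splitting the iterates into a gradient part and accumulated Gaussian noise, and then studying a convex surrogate, is an idea of Li, Wei and Ma [5]. Theirs is the closest precedent for our argument. Regret bounds for linearized networks are standard; see the two-layer analysis in [2]. The passage to the last iterate is due to Shamir and Zhang [6]. Our uniform convergence bound combines PAC-Bayesian chaining [7] with Finner's inequality [8], whose use for concentration is known [9, 10].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map. The largest absolute row sum is $\|A\|_\infty$, and $\|W\|_{2,4}^4=\sum_i\|w_i\|^4$, where the $w_i$ are the columns. For a random $M$, put $\|M\|_{L^p}=(\mathbb E\|M\|^p)^{1/p}$. The letter $c$ denotes universal constants, and $\Lambda=\log(1/\epsilon)$.

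**Function complexity.** For $f(t)=\sum_kf_kt^k$, define
$$|f|_r=\sum_k|f_k|r^k,\qquad \mathcal C_\epsilon(f,r)=\sum_k|f_k|(C^*r)^k\big(1+(\Lambda/k)^{k/2}\big).$$
Here $C^*$ is a large constant and $(\Lambda/0)^0=1$. The second quantity is that of [1]. Their other measure satisfies $\mathcal C_s(f,r)\ge C^*|f|_r$.

## 2 Training with Topology Sampling: Formulation

**GCN setup.** The graph has $N$ nodes, maximum degree $\delta$, and normalized adjacency matrix $A$ with self-loops. The rows of the feature matrix $X\in\mathbb R^{N\times d}$ have norm one. The loss $L(\cdot,y)$ on $\mathbb R^K$ is nonnegative, convex, differentiable and 1-Lipschitz, with $L(0,y)\le1$.

**Data model.** The model is informal in [1], and we make it precise as follows. Node features are independent, with arbitrary laws. The label $y_n$ is a function of the features within distance three of $n$ and of independent noise attached to $n$. The labeled set $\Omega$ is an independent, uniformly random set of given size. The test distribution $\mathcal D$ is the law of $(g,X,y_g)$ for a uniform node $g$.

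**Learner network.** Both hidden layers have width $m$. The entries of $W^{(0)}\in\mathbb R^{d\times m}$, $V^{(0)}\in\mathbb R^{m\times m}$ and the bias rows $b_1,b_2$ are $\mathcal N(0,1/m)$. The entries of $C\in\mathbb R^{m\times K}$ are $\mathcal N(0,1)$. All are independent.

A *draw* $\xi$ consists of an example $(g,X,y)$, an aggregation matrix $A'$, and independent noise $(W^\rho,V^\rho,\Sigma)$. The entries of $W^\rho$ and $V^\rho$ are $\mathcal N(0,\sigma_w^2)$ and $\mathcal N(0,\sigma_v^2)$, and $\Sigma$ is a diagonal matrix of uniform signs. Put $z_k=(A'X)_k$, $\bar z_k=(z_k,\iota)$ and $\tilde V=V^{(0)}+V^\rho$. With $\sigma$ the ReLU, the network with increments $W\in\mathbb R^{(d+1)\times m}$ and $V\in\mathbb R^{m\times m}$ is
$$\begin{aligned}
P_k&=z_k(W^{(0)}+W^\rho)+\bar z_kW\Sigma+b_1,& h_n&=\sum_kA'_{nk}\sigma(P_k),\\
Q_n&=h_n(\tilde V+\Sigma V)+b_2,& F_\xi(W,V)&=\sum_nA'_{gn}\sigma(Q_n)C.
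\end{aligned}\tag{1}$$
For $\iota=0$ this is the network of [1]. A constant $\iota>0$ makes the first-layer bias trainable.

## 3 Main Algorithmic and Theoretical Results

### 3.1 Informal Key Findings

**1. The second layer supplies random features.** The signs make the mean gradient in $V$ small. Hence $V$ stays near a Gaussian matrix $Z$ that is independent of the data.

**2. The first layer solves a convex problem.** Weight decay removes the initial output. What remains is, up to a small error, linear in $W$.

**3. Sampling only perturbs the features.** An expected error bound for each row of $A'-A^*$ is enough.

### 3.2 Graph Topology Sampling Strategy

The nodes are divided into degree groups, and group $l$ has $N_l$ nodes and a weight $p_l^*\ge0$. The matrix $A^*$ is obtained by multiplying the columns of $A$ in group $l$ by $p_l^*$. Each step selects $S_l$ nodes uniformly from each group. The sampled matrix $A'$ multiplies the selected columns of $A^*$ by $N_l/S_l$ and sets the others to zero.

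Let $l(k)$ be the group of node $k$, and define
$$\mu=\max_n\sum_kA^*_{nk}\big(N_{l(k)}/S_{l(k)}-1\big).$$
A column multiplier deviates from $1$ by $2(1-S_l/N_l)$ on average. Therefore
$$\|A'\|_\infty\le\|A^*\|_\infty+\mu,\qquad \mathbb E\sum_k|A'_{nk}-A^*_{nk}|\le2\mu\quad\text{for every }n.\tag{2}$$

We assume directly that $\mu$ is small. The proof of Lemma A.2 in [1] uses the mixing estimate $\sum_{k:l(k)=l}A_{nk}=O(\psi_l)$, where $\psi_l$ is their group parameter. Under that estimate, their sampling-rate condition gives $\mu\le\mathrm{poly}(\epsilon)$ by summing over the groups.

### 3.3 The Training Algorithm

Algorithm 1 of [1] starts at $W=V=0$. In round $t=0,\dots,T-1$, it sets $\lambda_t=(1-\eta)^t$ and takes $T_w$ noisy SGD steps of size $\eta$ on
$$L\big(\lambda_tF_\xi(W,V),y\big)+\lambda_w\lambda_t^2\|W\|_{2,4}^4+\lambda_v\lambda_t\|V\|_F^2.$$
Each step uses a fresh *training draw*, with $g$ uniform in $\Omega$ and $A'$ sampled. Mini-batches are allowed. The output is $\lambda_{T-1}F_\xi(W,V)$ at the last iterate, with $A'=A^*$ and one fresh noise triple.

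Weight decay here multiplies the whole output. This is the form analyzed in Appendix B of [1] and in [2]; the main text of [1] leaves the biases unscaled. We keep the values in Table 1 of [1]:
$$\lambda_v=2\epsilon_0m^{0.01},\quad\lambda_w=2\epsilon_0m^{2.998}/C_0^4,\quad\sigma_v=m^{-0.51},\quad\sigma_w=m^{-0.99}.$$
Any $C_0\ge1$ is allowed.

The covariance of the SGD noise is not specified in [1], and our proof depends on choosing it. We add $\nu\Xi_s$ to the $V$-gradient at step $s$, where $\Xi_s$ is a standard Gaussian matrix. To the $W$-gradient we add any independent centered Gaussian with mean squared Frobenius norm at most one.

### 3.4 Generalization Guarantee

**Concept class.** The targets are
$$F^*(g,X)=e_g^\top A^*\big(\Phi(r_1)\odot r_2\big)C^\star,\qquad r_i=A^*\phi_i(A^*XW_i^*)V_i^*.$$
The matrices $W_i^*\in\mathbb R^{d\times p_2}$ and $V_i^*\in\mathbb R^{p_2\times p_1}$ have unit columns, and $C^\star\in[-1,1]^{p_1\times K}$. Let $\mathrm{OPT}_{A^*}$ be the least population risk in this class. A complexity of $\phi$ means the larger of those of $\phi_1$ and $\phi_2$.

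Fix a large universal constant $c_0$ and put
$$a=\max\{\|A^*\|_\infty,\Lambda^{-1/2}\},\qquad\Gamma=\epsilon^{-c_0(a^2+a^4)},\qquad r_0=a\sqrt{p_2}\,|\phi|_{2a},$$
$$C_\phi=\Gamma\,\mathcal C_\epsilon(\phi,a),\qquad C_\Phi=\Gamma\,\mathcal C_\epsilon(\Phi,a\sqrt{p_2}\,C_\phi),\qquad B=c_0\big(1+a^2Kp_1\sqrt{p_2}\,C_\phi C_\Phi\big).$$
Replacing $(\phi_i,\Phi)$ by $(t\phi_i,\Phi(\cdot/t)/t)$ changes neither the class nor $B$, so we normalize $|\phi|_{2a}\ge1$.

**Theorem 3.1.** *Let $0<\epsilon\le\epsilon_0\le1/100$. Let $\iota=a$, or let $\iota=0$ and $\phi_2(0)=0$. Suppose that*
$$c_0\,\epsilon\,ap_1\sqrt K\,r_0|\Phi|_{4r_0}\le\epsilon_0,\tag{3}$$
$$(a+1/a)\mu\le\big(\epsilon_0/(c_0B)\big)^8,\tag{4}$$
$$m\ge\mathrm{poly}(K,p_1,p_2,\Gamma,C_\phi,C_\Phi,C_0,1/\epsilon),\tag{5}$$
$$|\Omega|\ge c_0(1+\delta)^3(B/\epsilon_0)^2\log^2(B/\epsilon_0).\tag{6}$$
*Then there are $\eta=1/\mathrm{poly}(m)$, $T,T_w=\mathrm{poly}(m)$ and $\nu$ such that, with probability at least $0.99$, the output has population risk at most $\mathrm{OPT}_{A^*}+\epsilon_0$.*

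A common scaling of the weights $p_l^*$ removes the factor $\Gamma$.

**Corollary 3.2.** *Let $\|A^*\|_\infty=\Theta(1)$ and $\zeta=\|A^*\|_\infty\sqrt\Lambda$, and put*
$$\mathsf C=\mathcal C_\epsilon\big(\Phi,O(\sqrt{p_2})\,\mathcal C_\epsilon(\phi,O(1))\big)\,\mathcal C_\epsilon(\phi,O(1)).$$
*Train and predict with the weights $p_l^*/\zeta$. Take $\iota=\Lambda^{-1/2}$, or $\iota=0$ if $\phi_2(0)=0$. Assume (3) and (4) with $\|A^*\|_\infty$ in place of $a$, and (5), all with $\Gamma$ replaced by a constant. Then risk at most $\mathrm{OPT}_{A^*}+\epsilon_0$ is achieved with probability $0.99$ whenever*
$$|\Omega|\ge\Theta\Big(\epsilon_0^{-2}\big(1+K^2p_1^2p_2\,\mathsf C^2\big)(1+\delta)^3\log N\log m\Big).$$

**Comparison with [1].** For $\|A^*\|_\infty=\Theta(1)$, the printed theorem claims risk $(1+\epsilon_0)\mathrm{OPT}_{A^*}+\epsilon_0$ from
$$\Theta\Big(\epsilon_0^{-2}K^6\big(1+p_1^4p_2^5\,\mathsf C\big)(1+\delta)^4\log N\log m\Big)\tag{7}$$
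labels, up to the constant in the radius of $\mathsf C$. Their restriction on $\epsilon$ implies (3) when $C^*$ is large. Condition (4) makes their unspecified tolerance $\mathrm{poly}(\epsilon)$ explicit, and it depends on the complexity. Besides the conventions fixed above, we give up three things.

1. The complexity $\mathsf C$ is squared. Proposition 4.1 shows that the first power is impossible.
2. The first-layer bias is trained when $\phi_2(0)\ne0$. Proposition 4.2 shows that the unmodified algorithm can fail in this case.
3. We either normalize the sampling weights or pay the factor $\Gamma$. We have not proved this necessary. The argument of [1] does not avoid it: their Lemma B.1 builds a fitting function for one input norm at a time, whereas the rows of $A^*X$ have different norms.

## 4 Two Counterexamples

Both examples take $K=p_1=p_2=1$, $\epsilon_0=1/100$ and $L(f,y)=\sqrt{1+(f-y)^2}-1$. There is one degree group, with $p_1^*=1$ and $S_1=N$. These choices meet the assumptions of [1].

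**Proposition 4.1.** *No procedure for training the network achieves (7) with a constant independent of the complexities.*

*Proof.* Take the edgeless graph with $N=d=M^2$, and features uniform on $\{e_1,\dots,e_d\}$. For $s\in\{\pm1\}^d$, give feature $e_j$ the label $s_j$. The target with $\Phi\equiv M$, $\phi_1(t)=\phi_2(t)=t$ and $W_2^*=s/M$ has risk zero.

The printed theorem permits $\epsilon=\Theta(1/M)$ and $m=\mathrm{poly}(M)$. Then (7) is $M\,\mathrm{polylog}(M)$, which is at most $d/2$ for large $M$.

Choose $s$ uniformly. At least $d/2$ of its coordinates are unseen, and these are independent of the output. So with probability at least $1/2$, the prediction $f$ has $f(e_j)s_j\le0$ for at least $d/4$ indices. The risk is then at least $(\sqrt2-1)/4>0.1$. By averaging, the same holds for some fixed $s$. ∎

**Proposition 4.2.** *Let $\iota=0$. There is a realizable instance on which, for all $\eta\le1/m$ and all $T,T_w,\nu$, the risk exceeds $0.1$ with probability at least $1/2-o(1)$ as $m\to\infty$.*

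The instance is a perfect matching with opposite features at the two ends of each edge, so that $A^*X=0$. All labels equal $1$, which is realized by $\Phi\equiv\phi_2\equiv1$. The proof is at the end of Appendix B.

## 5 Conclusion

The corrected guarantee follows from convex SGD on random features that the algorithm generates itself. It therefore gives no evidence, by itself, of learning beyond a kernel method. We leave open whether $\Gamma$ can be removed without normalization, and whether a first-order proof exists when both layers receive the same noise level.

## Appendix A. Preliminaries

**Standard facts.** We use the following general inequalities.

- **Gaussian norms.** A standard Gaussian $m\times m'$ matrix has norm above $\sqrt m+\sqrt{m'}+t$ with probability at most $e^{-t^2/2}$. A centered Gaussian vector with mean squared norm at most $1$ has norm above $1+t$ with probability at most $e^{-t^2/2}$.
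- **Burkholder [11].** Martingale differences in a Euclidean space satisfy $\|\sum_rd_r\|_{L^6}^2\le25\sum_r\|d_r\|_{L^6}^2$.
- **Finner [8].** Let $Y_j\ge0$ be functions of independent variables, each variable being used by at most $k$ of them. Then $\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^k)^{1/k}$.
- **Hoeffding [12].** If $|Y|\le1$, then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/2}$. For the mean of $n$ numbers drawn without replacement from a list in $[-1,1]$, the bound is $e^{t^2/(2n)}$.
- **Donsker–Varadhan.** For probability measures $q,p$, we have $\mathbb E_qf\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^f$.

**Parameters.** Put $\theta=m^{1/10000}$ and $\epsilon_1=\epsilon_0/20$. The symbols $\lesssim$ and $\tilde O$ hide fixed polynomials in $\log m$ and the parameters in (5). In particular, $a$, $1/a$ and $B$ are all $\lesssim1$. By (5), a quantity $\tilde O(\theta^{-c})$ is below any prescribed inverse polynomial in these parameters. Choose
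$$\eta=m^{-10},\quad T_w=\lceil m^{9.5}\rceil,\quad T=\lceil2\eta^{-1}\log\theta\rceil,\quad\tau_w=\theta^8/\sqrt m,\quad\tau_v=\theta^{-90}.$$
Then $\lambda:=\lambda_{T-1}$ is within a factor two of $\theta^{-2}$. Define $\omega$ and $\kappa$ by
$$\lambda_w\lambda^2\omega^4=\epsilon_1m/B^4,\qquad\lambda\,\omega\,a^3\kappa\sqrt{mK}=1.\tag{8}$$
Up to hidden factors, $\lambda_v$, $\lambda_w$, $\omega$ and $\kappa$ equal $\theta^{100}$, $m^3\theta^{-20}$, $\theta^6/\sqrt m$ and $\theta^{-4}$, respectively.

**The Gaussian part of $V$.** Number the SGD steps $s=0,\dots,\bar s-1$, where $\bar s=TT_w$. Let $\lambda_{(s)}$ be the decay factor at step $s$, and let $H_s$ be the $V$-gradient of the loss term. Put
$$\gamma_s=2\eta\lambda_v\lambda_{(s)},\qquad\pi_{rs}=\prod_{r<j<s}(1-\gamma_j).$$
Telescoping gives $\sum_{r<s}\gamma_r\pi_{rs}\le1$. Unrolling the update gives $V_s=Z_s+Y_s$, where
$$Z_s=-\eta\nu\sum_{r<s}\pi_{rs}\Xi_r,\qquad Y_s=-\eta\sum_{r<s}\pi_{rs}H_r.\tag{9}$$

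The entries of $Z_s$ are independent Gaussians, independent of the data and the initialization. Their variance obeys $v_{s+1}=(1-\gamma_s)^2v_s+\eta^2\nu^2$. Since $\gamma_s$ is nonincreasing, induction shows that $v_s$ is nondecreasing. We choose $\nu$ so that the entries of $Z:=Z_{\bar s}$ have variance $\kappa^2/m$.

Summing a geometric series gives $v_{\bar s}\ge c\,\eta\nu^2/\lambda_v$. For $s\ge\bar s-T_w$, the entries of $Z-Z_s$ therefore have variance at most
$$(2\eta\lambda_vT_w)^2v_{\bar s}+T_w\eta^2\nu^2\le c\,\eta T_w\lambda_v/m\le c\,m^{-1.49}.$$
Hence
$$\|Z-Z_s\|_{L^2}\le\tau_v\qquad(\bar s-T_w\le s\le\bar s).\tag{10}$$

**The pseudo network.** Let $D(P)$ be the diagonal matrix with entries $\mathbf 1\{P_i\ge0\}$. A superscript $\circ$ marks quantities in (1) evaluated at $(W,V)=(0,Z)$. Define the linear maps
$$G_\xi U=\sum_{n,k}A'_{gn}A'_{nk}\,\bar z_kU\,D(P_k^\circ)\,Z\,D(Q_n^\circ)\,C,\qquad\Psi_\xi=\lambda\omega G_\xi.$$
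Let $\Psi^*=\Psi^*_{g,X}$ be the same map with $A'=A^*$ and with the two activation patterns evaluated at $W=V=W^\rho=V^\rho=0$. The quantities in (1) at this point are written $z_k^*,P_k^*,h_n^*,Q_n^*$.

By (2) and (4), $\|A'\|_\infty\le2a$ and $\|\bar z_k\|\le3a$. Thus (8) gives
$$\|\Psi_\xi\|_F,\ \|\Psi^*\|_F\le12\,\frac{\|Z\|}{\kappa}\cdot\frac{\|C\|_F}{\sqrt{mK}}.\tag{11}$$
Given the example and $A'$, the entries of $P_k^\circ$ are centered Gaussians of variance $\lesssim1/m$. So every fixed moment of $\sqrt m\,\|h_n^\circ\|_{\max}$ is $\lesssim1$, where $\|\cdot\|_{\max}$ is the largest absolute entry. Neither $P_k^\circ$ nor $h_n^\circ$ depends on $\Sigma$.

**Lemma A.1.** *Let $P,Q$ be random rows and $M$ a random $m\times m$ matrix. Suppose $P-b_1$ is independent of $b_1$, $Q-b_2$ is independent of $b_2$, and $(M,Q)$ is independent of $C$. Let $P',Q'$ be arbitrary random rows with $\mathbb E\|P-P'\|,\mathbb E\|Q-Q'\|\le\beta$. Then*
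$$\mathbb E\|D(P)MD(Q)C-D(P')MD(Q')C\|_F\le c\sqrt{mK}\,\|M\|_{L^4}\,\beta^{1/8}.$$

*Proof.* If coordinate $i$ changes sign, then $|P_i|\le\sqrt{\beta/m}$ or $|P_i-P_i'|>\sqrt{\beta/m}$. The first event has probability at most $\sqrt\beta$, by the Gaussian density of the bias. The second has probability at most $\sqrt\beta$ on average over $i$, by Markov's inequality.

Let $R$ be any random matrix whose rows have $L^4$ norm at most $u$. Cauchy–Schwarz gives
$$\mathbb E\|(D(P)-D(P'))R\|_F^2\le mu^2(2\sqrt\beta)^{1/2},$$
and the same holds for $Q,Q'$. The difference in the lemma equals
$$(D(P)-D(P'))\,MD(Q)C+D(P')M\,(D(Q)-D(Q'))C.$$
For the first term take $R=MD(Q)C$. Its rows are Gaussian given $(M,Q)$, so $u=c\sqrt K\|M\|_{L^4}$ works. For the second take $R=C$ and apply Cauchy–Schwarz once more. ∎

## Appendix B. Node Classification for Three Layers

### B.1 Lemmas

#### B.1.1 Function approximation

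The first lemma fits a smooth function on a whole ball, using either step or ReLU features.

**Lemma B.1.** *Let $r\ge\Lambda^{-1/2}$, and let $\varphi$ be $\mathbf 1\{\cdot\ge0\}$ or $\sigma$. Let $w$ be a standard Gaussian vector and $b$ an independent standard Gaussian. For every power series $f$ and vector $u$ with $\mathcal C_\epsilon(f,r\|u\|)<\infty$, there is a function $\alpha(w,b)$ such that*
$$\|\alpha\|_{L^4}\le c\,\epsilon^{-32r^2}\mathcal C_\epsilon(f,r\|u\|)$$
*and, for all $\|x\|\le r$,*
$$\big|\mathbb E[\alpha\,\varphi(\langle w,x\rangle+b)]-f(\langle u,x\rangle)\big|\le\epsilon\,|f|_{2|\langle u,x\rangle|}.$$

*Proof.* By rescaling $f$, assume $\|u\|=1$. Put $t_0=4r\sqrt\Lambda$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $q_k(t)=t^k\chi(t/t_0)$. Take $j=1$ for the step function and $j=2$ for the ReLU. Then
$$q_k(t)=\int q_k^{(j)}(-b)\,\varphi(t+b)\,db,\qquad|q_k^{(j)}|\le c(k+1)^2(2t_0)^k\le c(8t_0)^k.$$
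Let $\gamma$ be the standard Gaussian density and $\mathrm{He}_k$ the monic Hermite polynomial. Set
$$\alpha(w,b)=\sum_kf_k\,\frac{\mathrm{He}_k(\langle w,u\rangle)}{k!}\cdot\frac{q_k^{(j)}(-b)}{\gamma(b)}.$$

For a standard Gaussian $G$, we have $\mathrm{He}_k(y)=\mathbb E(y+iG)^k$. This gives $\|\mathrm{He}_k\|_{L^4}\le(4^k(2k)!)^{1/4}\le2^k\sqrt{k!}$. Also $1/\gamma(b)\le c\,\epsilon^{-32r^2}$ for $|b|\le2t_0$. The norm bound now follows from $k!\ge(k/e)^k$.

The case $x=0$ is exact. Otherwise let $t=\langle w,x\rangle$ and $\varrho=\langle u,x\rangle/\|x\|$. Integrating out $b$ replaces the last factor of $\alpha$, multiplied by $\varphi(t+b)$, with $q_k(t)$. Moreover,
$$\mathbb E[\mathrm{He}_k(\langle w,u\rangle)\mid t]=\varrho^k\,\mathrm{He}_k(t/\|x\|).$$
If $q_k(t)$ were $t^k$, term $k$ would therefore contribute exactly $f_k\langle u,x\rangle^k$. By Hölder's inequality, the cutoff changes this by at most
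$$\frac{|f_k||\varrho|^k}{\sqrt{k!}}\,\|t^k\|_{L^4}\,\mathbb P(|t|>t_0)^{1/4}\le\epsilon\,|f_k|\,(2|\langle u,x\rangle|)^k.$$
Here we used $\|t^k\|_{L^4}\le(2\|x\|)^k\sqrt{k!}$ and $\mathbb P(|t|>t_0)\le2\epsilon^8$. Summing over $k$ finishes the proof. ∎

#### B.1.2 Existence of a good pseudo network

We apply Lemma B.1 to each of the three activations and couple the resulting coefficients through $Z$.

**Lemma B.2.** *For each target $F^*$ there is a matrix $U^*$, depending only on the initialization and $Z$, such that*
$$\big(\mathbb E\,m\|U^*\|_{2,4}^4\big)^{1/4}\le4B/c_0,\qquad\mathbb E\|\Psi^*_{g,X}U^*-F^*(g,X)\|\le7\epsilon_0/c_0\quad\text{for all }(g,X).$$

*Proof.* The target is a sum of $p_1$ terms $\sum_nA^*_{gn}\Phi(r_{1n})r_{2n}\,c^\star$, with $\|c^\star\|\le\sqrt K$ and $|r_{1n}|,|r_{2n}|\le r_0$. We treat one term and add the resulting matrices. Lemma B.1 is evaluated at the initial weights and bias of each neuron, multiplied by $\sqrt m$. Recall that each column of $V_i^*$ has $\ell_1$ norm at most $\sqrt{p_2}$.

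*Step 1: fitting $r_1$.* Apply the ReLU case to $\phi_1$ and each column of $W_1^*$, with radius $a$. Combine the functions using the relevant column of $V_1^*$, and divide their values by $\sqrt m$. This gives $u\in\mathbb R^m$ such that $\langle u,h_n^*\rangle$ is an average of $m$ i.i.d. terms, with mean within $\epsilon r_0$ of $r_{1n}$.

By Chebyshev's inequality for $\|u\|^2$, with probability at least $1-1/m$,
$$\|u\|\le2c\sqrt{p_2}\,\epsilon^{-32a^2}\mathcal C_\epsilon(\phi,a)\le\sqrt{p_2}\,C_\phi/(1+a).\tag{12}$$
The last step uses $a^2\Lambda\ge1$ and the size of $c_0$.

*Step 2: fitting $r_2$.* Write $\phi_2(t)=\phi_2(0)+t\psi(t)$. Termwise comparison gives $a\,\mathcal C_\epsilon(\psi,a)\le\mathcal C_\epsilon(\phi_2,a)$. By the hypothesis on $\iota$, each column $w$ of $W_2^*$ satisfies
$$\phi_2(\langle z,w\rangle)=\big\langle\bar z,\ \big(\psi(\langle z,w\rangle)\,w,\ \phi_2(0)/a\big)\big\rangle.$$
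Apply the step case to $\psi$ and to the constant $\phi_2(0)$, and combine using $V_2^*$. This gives i.i.d. vectors $\beta_i\in\mathbb R^{d+1}$ with $\|\beta_i\|_{L^4}\le2\sqrt{p_2}\,C_\phi/a$. Put
$$y_{ni}=\sum_kA^*_{nk}\langle\bar z_k^*,\beta_i\rangle D(P_k^*)_{ii},\qquad\hat r_n=\frac1m\sum_iy_{ni}.$$
The mean of $\hat r_n$ is within $\epsilon r_0$ of $r_{2n}$.

*Step 3: fitting $\Phi$.* Condition on the first layer. If (12) holds, apply the step case to $\Phi$ and $u$, with radius $a(1+a)$, at the second-layer neurons. This gives coefficients $\alpha_j$ with conditional $L^4$ norm at most $C_\Phi$. If (12) fails, put $\alpha_j=0$. Let $\hat\Phi_n$ be the conditional mean of $\alpha_jD(Q_n^*)_{jj}$.

The quantity $\|h_n^*\|^2$ is also an average of i.i.d. terms, with mean at most $a^2(1+a^2)/2$. So, for each $n$, Chebyshev's inequality shows that outside an event of probability $\lesssim1/m$, we have (12) and
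$$\|h_n^*\|\le a(1+a),\qquad|\langle u,h_n^*\rangle-r_{1n}|\le2\epsilon r_0,\qquad|\hat r_n-r_{2n}|\le2\epsilon r_0.$$
Lemma B.1 and the mean value theorem then give $|\hat\Phi_n-\Phi(r_{1n})|\le2\epsilon|\Phi|_{4r_0}$. Using Cauchy–Schwarz on the exceptional event,
$$\mathbb E|\hat r_n\hat\Phi_n-r_{2n}\Phi(r_{1n})|\le6\epsilon r_0|\Phi|_{4r_0}+\tilde O(m^{-1/2}).\tag{13}$$

*Step 4: the weights.* Let $\bar Z=Z/\kappa$, and let $C_j$ be the rows of $C$. Define $U$ by its columns:
$$U_i=a^3\sqrt{K/m}\;t_i\beta_i,\qquad t_i=\sum_j\bar Z_{ij}\,\alpha_j\langle C_j,c^\star\rangle.$$
Gaussian fourth moments give $\|t_i\|_{L^4}\le\sqrt{3K}\,C_\Phi$, conditionally on the first layer. Hence $(\mathbb E\,m\|U\|_{2,4}^4)^{1/4}\le4a^2K\sqrt{p_2}\,C_\phi C_\Phi$. Summing over the $p_1$ terms proves the first claim.

By (8),
$$\Psi^*U=\sum_nA^*_{gn}\,\frac1m\sum_iy_{ni}\,t_i\,\big(\bar ZD(Q_n^*)C\big)_i.$$
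Given the initialization, the summands over $i$ are independent, and their average has mean
$$\hat r_n\cdot\frac1m\sum_j\alpha_jD(Q_n^*)_{jj}\langle C_j,c^\star\rangle C_j.$$
Given only the first layer, the summands over $j$ are independent, and this expression has mean $\hat r_n\hat\Phi_nc^\star$. All summands have second moments $\lesssim1$, so each replacement by a mean costs $\tilde O(m^{-1/2})$ in $L^1$. Now (13) and (3) prove the second claim. ∎

#### B.1.3 Coupling

The next two lemmas compare the network with $G_\xi$, and $\Psi_\xi$ with $\Psi^*$. They apply to training draws and to *test draws*, in which the example is a fresh sample from $\mathcal D$ and $A'=A^*$. Expectations include the initialization.

**Lemma B.3.** *Let $\bar s-T_w\le s\le\bar s$. Let $W,U,Y$ be random matrices with $\|W\|_F,\|U\|_F\le\tau_w$ and $\|Y\|_F\le\tau_v$, and put $V=Z_s+Y$. If $\xi$ is drawn afresh, then*
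$$\mathbb E\|\partial_WF_\xi(W,V)[U]-G_\xi U\|\lesssim1,\qquad\mathbb E\|F_\xi(W,V)-G_\xi W\|\lesssim1.$$

*Proof.* Condition on the example and on $A'$. Since $\Sigma^2=I$,
$$\partial_WF_\xi[U]=\sum_{n,k}A'_{gn}A'_{nk}\,\bar z_kU\,D(P_k)(\Sigma\tilde V+V)D(Q_n)C.$$
The weights $A'_{gn}A'_{nk}$ sum to at most $4a^2$, so it suffices to treat one pair $(n,k)$. We make three changes.

First, replace the middle factor $V$ by $Z$. By (10), this costs $\lesssim\tau_w\tau_v\sqrt m\le1$.

Second, replace $P_k,Q_n$ by $P_k^\circ,Q_n^\circ$. We have $\|P_k-P_k^\circ\|,\|h_n-h_n^\circ\|\lesssim\tau_w$ and
$$Q_n-Q_n^\circ=(h_n-h_n^\circ)(\tilde V+\Sigma V)+h_n^\circ\Sigma(V-Z).$$
Thus Lemma A.1 applies with $M=\Sigma\tilde V+Z$ and $\beta\lesssim\tau_v$. The cost is $\lesssim\tau_w\sqrt m\,\tau_v^{1/8}\le1$.

Third, delete the term containing $\Sigma\tilde V$. Fix a column $\mathbf c$ of $C$, and put
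$$u=\bar z_kU,\qquad x=D(P_k^\circ)\Sigma\tilde VD(Q_n^\circ)\mathbf c.$$
Let $x'$ be the same vector for an independent copy of the noise triple. Since $u$ does not depend on that triple,
$$\mathbb E_{\rm noise}\langle u,x\rangle^2\le\|u\|^2\,\|\mathbb E_{\rm noise}xx^\top\|_F=\|u\|^2\big(\mathbb E_{\rm noise}\langle x,x'\rangle^2\big)^{1/2}.$$
Now $\langle x,x'\rangle=\mathbf c^\top R\,\mathbf c$ for a matrix $R$ independent of $\mathbf c$. It satisfies $\|R\|_F^2\le m\|\tilde V\|^2\|\tilde V'\|^2$ and
$$|\operatorname{tr}R|\le\sum_j\Big|\sum_i\Sigma_{ii}\Sigma'_{ii}\,D(P_k^\circ)_{ii}D(P_k^{\circ\prime})_{ii}\,\tilde V_{ij}\tilde V'_{ij}\Big|.$$
The signs are independent of the other factors, so each inner sum has second moment $O(1/m)$. Therefore
$$\mathbb E\langle x,x'\rangle^2\le\mathbb E(\operatorname{tr}R)^2+2\,\mathbb E\|R\|_F^2=O(m).$$
The deletion costs $\lesssim\tau_wm^{1/4}\le1$. This proves the first claim.

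Integrating the first claim along $tW$, for $0\le t\le1$, bounds $F_\xi(W,V)-F_\xi(0,V)-G_\xi W$. It remains to show $\mathbb E\|F_\xi(0,V)\|\lesssim1$.

The vector $F_\xi(0,Z_s)$ is the product of $C$ with an independent row of $L^2$ norm $\lesssim1$, so its expected norm is $\lesssim1$. Finally,
$$\|F_\xi(0,V)-F_\xi(0,Z_s)\|\le\|C\|\sum_nA'_{gn}\|h_n^\circ\Sigma Y\|,\qquad\mathbb E_\Sigma\|h_n^\circ\Sigma Y\|^2\le\|h_n^\circ\|_{\max}^2\|Y\|_F^2.\tag{14}$$
So this difference has expectation $\lesssim\tau_v$. ∎

**Lemma B.4.** *For a training draw, $\mathbb E\|\Psi_\xi-\Psi^*\|_F\le c\,\epsilon_0/(c_0B)+\tilde O(\theta^{-1/2})$. For a test draw, the first term is absent.*

*Proof.* Condition on the example. In $\Psi_\xi$, replace $A'_{gn}$, then $A'_{nk}$, then $\bar z_k$ by their starred versions, keeping the patterns fixed. The sampling is independent of $Z$ and $C$. By (2) and the estimate behind (11), each replacement costs at most $c\mu/a$ in expectation.

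For the patterns, (2) gives $\mathbb E\|z_k-z_k^*\|\le2\mu$. Hence $\mathbb E\|P_k^\circ-P_k^*\|\le2\mu+\tilde O(\sigma_w\sqrt m)$. Next,
$$h_n^\circ-h_n^*=\sum_k(A'_{nk}-A^*_{nk})\sigma(P_k^\circ)+\sum_kA^*_{nk}\big(\sigma(P_k^\circ)-\sigma(P_k^*)\big),$$
$$Q_n^\circ-Q_n^*=(h_n^\circ-h_n^*)V^{(0)}+h_n^\circ(V^\rho+\Sigma Z).$$
Since $\mathbb E[\|P_k^\circ\|\mid A']\le c(1+a)$, these give $\mathbb E\|Q_n^\circ-Q_n^*\|\le c(1+a)\mu+\tilde O(\theta^{-4})$. Apply Lemma A.1 with $M=Z$, and then (8) and (4). For a test draw, the same argument holds with $\mu=0$. ∎

#### B.1.4 Optimization

Consider the run in which, after each step, $W$ and $Y$ are projected onto the Frobenius balls of radii $\tau_w$ and $\tau_v$. Lemma B.5 shows that it agrees with the actual algorithm. Lemma B.6 shows that it minimizes a convex function. In this subsection, the past of a step includes the data, the initialization and the entire sequence $(\Xi_r)$.

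**Lemma B.5.** *With probability at least $0.999$, no projection changes an iterate.*

*Proof.* We begin with $Y$. For a single example,
$$H_r=\lambda_{(r)}\sum_nA'_{gn}(h_n\Sigma)^\top x_n,\qquad x_n=\nabla L\;C^\top D(Q_n),\qquad\|x_n\|\le\|C\|.$$
Replacing $h_n$ by $h_n^\circ$ in the first factor changes $H_r$ by $\lesssim\lambda_{(r)}\tau_w\|C\|$. The signs are orthonormal, so Bessel's inequality gives
$$\|\mathbb E_\Sigma(h_n^\circ\Sigma)^\top x_n\|_F^2=\sum_i(h_{ni}^\circ)^2\,\|\mathbb E_\Sigma\Sigma_{ii}x_n\|^2\le\|h_n^\circ\|_{\max}^2\|C\|^2.$$
Let $\bar H_r$ be the mean of $H_r$ given the past. Let $\bar h=\mathbb E_\xi\sum_nA'_{gn}\|h_n^\circ\|_{\max}$, which does not depend on $r$. Since $\sum_r\gamma_r\pi_{rs}\le1$,
$$\Big\|\eta\sum_{r<s}\pi_{rs}\bar H_r\Big\|_F\lesssim\|C\|\,(\bar h+\tau_w)/\lambda_v\quad\text{for all }s.\tag{15}$$
We have $\mathbb E\bar h\lesssim m^{-1/2}$. So, with probability $1-\tilde O(\theta^{-8})$, the right side is $\lesssim\theta^{-92}$ and hence at most $\tau_v/2$.

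The Frobenius norm of $H_r$ has $L^6$ norm $\lesssim\lambda_{(r)}\sqrt m$. Burkholder's inequality, in the Frobenius norm, gives
$$\Big\|\eta\sum_{r<s}\pi_{rs}(H_r-\bar H_r)\Big\|_{L^6}^2\lesssim m\sum_{r<s}\eta^2\lambda_{(r)}^2\pi_{rs}^2\le\eta m/\lambda_v.\tag{16}$$
This sum therefore exceeds $1/m$ in norm with probability $\lesssim m^{-21}$. Take a union bound over the $\bar s\lesssim m^{20}$ steps. By induction, (9) remains valid and $Y$ is never projected.

We turn to $W$. With probability at least $1-1/m$, at every step $\|\tilde V+\Sigma V_s\|\le c$, $\|C\|\lesssim\sqrt m$, and the added $W$-noise has norm at most $m^{1/4}$. The loss gradient plus this noise then has norm $\lesssim\lambda_{(s)}\sqrt m$. The full update direction $g_s$ has norm at most $m^2$.

If $\|W_s\|_F\le\tau_w/2$, one step cannot leave the ball. Otherwise, the regularizer contributes to $\langle g_s,W_s\rangle$ the amount
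$$4\lambda_w\lambda_{(s)}^2\|W_s\|_{2,4}^4\ge4\lambda_w\lambda\lambda_{(s)}\|W_s\|_F^4/m\gtrsim\theta^2\lambda_{(s)}\sqrt m\,\|W_s\|_F.$$
This dominates the other contributions, so $\langle g_s,W_s\rangle\ge1\ge\eta\|g_s\|_F^2$. The step then decreases $\|W\|_F$. ∎

Define the convex function
$$J(W)=\mathbb E_\xi L(\lambda G_\xi W,y)+\lambda_w\lambda^2\|W\|_{2,4}^4,$$
where the expectation is over a training draw only.

**Lemma B.6.** *With probability at least $0.999$, the projected run satisfies $J(W_{\bar s})\le\min_{\|W\|_F\le\tau_w}J(W)+\epsilon_1$.*

*Proof.* Append one virtual step at time $\bar s$, and consider $\bar s-T_w\le t\le\bar s$. At these steps the decay factor equals $\lambda$. Let $U$ lie in the ball and be determined by the past.

By Lemma B.3, $\lambda\,\partial_WF_\xi[W_t-U]$ differs from $\lambda F_\xi-\lambda G_\xi U$ by $\tilde O(\lambda)$ in $L^1$. Likewise, $\lambda F_\xi$ differs from $\lambda G_\xi W_t$ by $\tilde O(\lambda)$. Convexity and the Lipschitz property of $L$ therefore give
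$$\mathbb E\langle g_t,W_t-U\rangle\ge\mathbb E[J(W_t)-J(U)]-\tilde O(\lambda).$$
Also $\mathbb E\|g_t\|_F^2\le m^4$, and
$$\|W_{t+1}-U\|_F^2\le\|W_t-U\|_F^2-2\eta\langle g_t,W_t-U\rangle+\eta^2\|g_t\|_F^2.$$

Let $M_k$ be the average of $\mathbb EJ(W_t)$ over the last $k$ indices $t\le\bar s$. Sum the two displays from $s=\bar s-k$, where $k\le T_w$. For $U$ determined at time $s$, this yields
$$M_{k+1}\le\mathbb EJ(U)+\frac{\mathbb E\|W_s-U\|_F^2}{2\eta(k+1)}+\beta,\qquad\beta\lesssim\theta^{-2}.\tag{17}$$
Following [6], take $U=W_s$. Then
$$kM_k=(k+1)M_{k+1}-\mathbb EJ(W_s)\le kM_{k+1}+\beta,$$
so $M_1\le M_{T_w+1}+\beta(1+\log T_w)$.

Next, use (17) with $k=T_w$ and $U$ the minimizer of $J$ on the ball. The middle term is at most $2\theta^{16}m^{-1/2}$. Thus $\mathbb E[J(W_{\bar s})-\min J]\lesssim\theta^{-2}$, and Markov's inequality finishes the proof. ∎

#### B.1.5 Generalization

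The trained weights depend on the labels, so we need a bound that is uniform in the weights. Let $\mathcal R(U)$ and $\hat{\mathcal R}(U)$ be the population and empirical means of $L(\Psi^*U,y)$.

**Lemma B.7.** *With probability at least $0.999$, every $U$ satisfies*
$$|\mathcal R(U)-\hat{\mathcal R}(U)|\le\epsilon_1(1+\|U\|_F/B)^2.$$

*Proof.* Condition on the initialization and on $Z$. By (11), we may assume $\|\Psi^*_{g,X}\|_F\le72$ for all $(g,X)$, losing probability $e^{-cm}$. Put $v^2=(1+\delta)^3/|\Omega|$.

Consider a function $f$ of the node $g$, its label, and the features within distance three. Write $\Delta f$ for its empirical mean minus its population mean. Each independent variable of the data model enters at most $(1+\delta)^3$ examples. Apply Finner's and Hoeffding's inequalities given $\Omega$, and then Hoeffding's inequality to the choice of $\Omega$. For $|f|\le M$, this gives
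$$\mathbb Ee^{t\Delta f}\le e^{t^2M^2v^2}.$$

Now let $f$ also depend on $U$. Let $\mathsf S_s$ denote convolution in $U$ with $\mathcal N(0,s^2I)$. Donsker–Varadhan gives
$$t\,|\Delta\mathsf S_sf(U)|\le\frac{\|U\|_F^2}{2s^2}+\log\big(\mathsf S_se^{t|\Delta f|}\big)(0).$$
Let $s\le\varrho$ and choose $t=\varrho/(sMv)$. By Jensen's inequality,
$$\mathbb E\sup_{\|U\|_F\le\varrho}|\Delta\mathsf S_sf(U)|\le3Mv\varrho/s.\tag{18}$$

Fix $\varrho\ge1$ and let $\ell(U)=\min\{L(\Psi^*U,y),1+72\varrho\}$. This equals the loss on the ball of radius $\varrho$, and $|\ell-\mathsf S_s\ell|\le72s$ everywhere. With $s_j=2^{-j}\varrho$ and $j_0=\lceil\log_2(1/v)\rceil$,
$$\ell=\mathsf S_{s_0}\ell+\sum_{j=1}^{j_0}\mathsf S_{s_j}\big(\ell-\mathsf S_{\sqrt3s_j}\ell\big)+\big(\ell-\mathsf S_{s_{j_0}}\ell\big).$$
The last term is at most $72\varrho v$ in absolute value. By (18), each other term contributes at most $c\varrho v$. Hence
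$$\mathbb E\sup_{\|U\|_F\le\varrho}|\mathcal R-\hat{\mathcal R}|\le c\varrho\,v\log(1/v).$$
Sum this bound over $\varrho=2^iB$, $i\ge0$, with weights $4^{1-i}$. Using (6),
$$\mathbb E\sup_U\frac{|\mathcal R(U)-\hat{\mathcal R}(U)|}{(1+\|U\|_F/B)^2}\le cBv\log(1/v)\le c\,\epsilon_0/\sqrt{c_0}.$$
Markov's inequality finishes the proof. ∎

### B.2 Proofs of the Main Statements

**Proof of Theorem 3.1.** Write $x(U)=\|U\|_F/B$. By (8), the regularizer at $W=\omega U$ is
$$r(U)=\epsilon_1m\|U\|_{2,4}^4/B^4\ge\epsilon_1x(U)^4.$$
Apply Lemma B.2 to an optimal target. By that lemma, Lemma B.4 and Markov's inequality, each of the following holds with probability at least $0.999$:
$$r(U^*)\le\epsilon_1,\qquad\mathcal R(U^*)\le\mathrm{OPT}_{A^*}+\epsilon_1,\qquad\mathbb E_\xi\|\Psi_\xi-\Psi^*\|_F\le\epsilon_1/B.$$
Assume these events and those of Lemmas B.5–B.7. Then every $U$ satisfies
$$|J(\omega U)-\mathcal R(U)-r(U)|\le2\epsilon_1(1+x(U))^2.$$

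Since $x(U^*)\le1$, we have $\|\omega U^*\|_F\le\tau_w$ and $J(\omega U^*)\le\mathrm{OPT}_{A^*}+10\epsilon_1$. Put $\hat U=W_{\bar s}/\omega$. Lemma B.6 and the inequality $2(1+x)^2-x^4\le8$ give
$$\mathcal R(\hat U)\le J(\omega\hat U)+8\epsilon_1\le\mathrm{OPT}_{A^*}+19\epsilon_1.$$
Also $r(\hat U)\le J(0)+\epsilon_1\le2$, so $\|\hat U\|_F\lesssim1$.

On a test draw, the output differs from $\Psi^*\hat U$ by at most
$$\lambda\|F_\xi(W_{\bar s},V_{\bar s})-G_\xi W_{\bar s}\|+\|\Psi_\xi-\Psi^*\|_F\,\|\hat U\|_F.$$
Apply Lemmas B.3 and B.4 to the projected run, followed by Markov's inequality. Outside a further event of probability $0.002$, the mean of this difference over $\mathcal D$ is $\tilde O(\theta^{-1/2})\le\epsilon_1$. The risk is therefore at most $\mathrm{OPT}_{A^*}+20\epsilon_1=\mathrm{OPT}_{A^*}+\epsilon_0$. The failure probabilities sum to $0.008$. ∎

**Proof of Corollary 3.2.** The concept class is unchanged under the substitution
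$$A^*\to A^*/\zeta,\qquad\phi_i\to\phi_i(\zeta\,\cdot),\qquad\Phi\to\zeta^2\Phi(\zeta\,\cdot).$$
Afterwards $a=\Lambda^{-1/2}$, so $\Gamma\le e^{2c_0}$, and $\mu$ has become $\mu/\zeta$. We have $\mathcal C_\epsilon(f(\zeta\,\cdot),r)=\mathcal C_\epsilon(f,\zeta r)$, and the same rule holds for $|f|_r$. Since $\zeta a=\|A^*\|_\infty$, conditions (3)–(5) take the stated form up to constants, and
$$B=O\big(1+Kp_1\sqrt{p_2}\,\mathsf C\big).$$
Both $N$ and $m$ exceed $B/\epsilon_0$, so $\log^2(B/\epsilon_0)\le\log N\log m$. Apply Theorem 3.1. ∎

**Proof of Proposition 4.2.** Here $\bar z_k=0$, so $h_n=\sigma(b_1)$ for every $W$. The derivations of (15) and (16) then apply to the unprojected run, for any number of steps, with $\tau_w$ omitted. For $\eta\le1/m$, they give $\mathbb E\|Y_{\bar s}\|_F^2\lesssim1/\lambda_v$.

By (14), the output differs from $\lambda_{T-1}F_\xi(0,Z_{\bar s})$ by $o(1)$ in probability. The latter is symmetric about zero, because $Z_{\bar s}$ is independent of $C$. So with probability at least $1/2-o(1)$, the common prediction at all nodes is at most $1/2$. Its loss is at least $\sqrt{5/4}-1>0.1$. ∎
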